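# Sharp error bounds for the stable conversion of grid-based tensors to Chebyshev form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chebyshev–Tucker (ChebTuck) method of Benner, Khoromskij, Khoromskaia and Sun turns a tensor on a uniform $n\times n\times n$ grid into a polynomial of degree $m$ in each variable, and measures the error on that grid. Its spline-based error bound decays like $m^{-3}$. We determine how far this can be improved by stable conversions, whose output is bounded on the cube by $\kappa$ times the largest input entry. Consider long-range potentials generated by a fixed sum of Gaussians, with total absolute charge at most one. If $\kappa\to\infty$ at most polynomially in $n$, and $n^{3/4}\log^2n\le m=o(n)$, the optimal worst-case error is $\exp(-(1+o(1))m^2/(2n))$. We also find the exact exponent up to $m=n-1$. For arbitrary input, a stable conversion of degree $(\pi/2+\varepsilon)k$ matches the best fit of degree $k$ on the grid, up to a constant factor and a relative error $O(e^{-ck^2/n})$. For $\sqrt n\ll k<n$, the constant $\pi/2$ cannot be lowered. The lower bounds allow nonlinear methods and any rank. The upper bounds are attained by linear maps that do not increase tensor ranks.

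## 1. Introduction

Rank-structured tensor formats make it possible to compute with functions on very large uniform grids. A prominent example is the range-separated (RS) format [3], in which the long-range part of a multi-particle potential is a sum of shifted Gaussians. The ChebTuck format [4] removes the grid from such a representation. It replaces the grid tensor by a polynomial and compresses the Chebyshev coefficients in Tucker form.

Algorithms 3.2 and 3.3 of [4] pass from the grid to the polynomial by sampling a cubic spline at Chebyshev points. The error is measured at the original grid points [4, (3.11)], and the contribution of this step is bounded by a multiple of $m^{-3}$ [4, Lemma 3.6, Theorem 3.8]. The experiments in [4] show that the result depends strongly on the intermediate interpolant. It is therefore natural to ask what the best conversion achieves. Some stability is needed, because the polynomial is later evaluated on other grids and the truncation error is proportional to the size of its coefficients.

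The error on the *whole interval* is well understood. Coppersmith and Rivlin [6] showed that a polynomial of degree $k$ bounded by one on $n$ equispaced points can be as large as $e^{\Theta(k^2/n)}$ between them. Rakhmanov [13] gave pointwise bounds. Platte, Trefethen and Kuijlaars [12] deduced from [6] that stable recovery of analytic functions converges at best root-exponentially in $n$. Extensions to other grids and to recovery up to a fixed tolerance are given in [1, 2]. These theorems give no lower bound for the error *on the grid*, which vanishes for piecewise linear interpolation. There, an obstruction can only come from stability and the degree bound together.

A second line of work, due to Bernstein and Erdős, constructs bounded polynomials that interpolate arbitrary data exactly; see [8]. For equispaced nodes its density condition leads to the degree $\pi n/2$. The ChebTuck format, however, is intended for $m\ll n$.

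In this paper we treat that range. The main results are the following.

- **Long-range potentials (Theorem 4.2).** Fix a Gaussian sum, and place charges of total absolute value at most one at grid points. Let $n^{3/4}\log^2n\le m<n$, and let the stability constant $\kappa$ tend to infinity at most polynomially in $n$. Then the optimal worst-case error is
$$\exp\Big(-(1+o(1))\sum_{j=1}^m\operatorname{artanh}\frac jn\Big).$$
- **Analytic input (Theorem 3.7).** For univariate functions bounded by one in a fixed Bernstein ellipse of parameter $\rho$, with $m,\kappa\to\infty$ and $m=o(n)$, the optimal error exponent is asymptotic to
$$\min\{m,\sqrt{2n\log\kappa}\}\log\rho+\frac{m^2}{2n}.$$
The first term reflects the barrier of [12]. The second is specific to the error on the grid.
- **Arbitrary input (Theorems 3.2 and 3.3).** Let $\sqrt n\ll k<n$. A polynomial of degree $k$ that is bounded only on the grid agrees there, up to $O(e^{-ck^2/n})$, with a polynomial of degree $(\pi/2+\varepsilon)k$ that is bounded on the interval. At degree $(\pi/2-\varepsilon)k$ the error can be $1-o(1)$. We regard the threshold for $k=n-1$ as classical. The new point is that the same constant holds throughout this range.

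The test polynomials in the lower bounds of Theorems 3.7 and 4.2 follow the idea of [12]. The bound of [6] was used in a related way for small-error approximation on the integers in [5]. Most of our work lies in the matching constructions, which rest on a Bernstein inequality for high-order differences (Lemma 2.4).

Section 2 defines stable conversions and collects tools. Section 3 gives the constructions and the error bounds for general and analytic input. Section 4 treats multi-particle potentials, and Section 5 concludes.

## 2. Stable conversion of grid data to Chebyshev form

### 2.1. Definitions

We use the grid $\{-1+2i/n:0\le i<n\}$ of [4]. In Sections 2 and 3 we work in the variable $s=n(x+1)/2$, so that the interval is $[0,n]$ and the grid is $X=\{0,\dots,n-1\}$. We write $\|\cdot\|_\infty$ for the maximum norm on the interval or cube, and $\|\cdot\|_X$ for the maximum norm on the grid. Functions are identified with their samples when used as input.

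Let $\mathcal P_m$ denote the polynomials of degree at most $m$. (In [4], $m$ counts coefficients instead.) Put
$$d_k(a)=\min_{p\in\mathcal P_k}\|a-p\|_X,\qquad w(s)=\sqrt{s(n-s)}.$$
Positive constants $c,C$ may change from line to line.

**Definition 2.1.** A *conversion of degree $m$* is any map $S:\mathbb R^n\to\mathcal P_m$, or in three variables any map $S:\mathbb R^{n\times n\times n}\to\mathcal P_m^{\otimes3}$. It is *$\kappa$-stable* if $\|Sa\|_\infty\le\kappa\|a\|_X$ for all $a$. The least such $\kappa$ is denoted by $\|S\|$. For a set $\mathcal F$ of inputs, the optimal error is
$$E(\mathcal F;m,\kappa)=\inf_{\|S\|\le\kappa}\ \sup_{a\in\mathcal F}\|Sa-a\|_X .$$

*Remark 2.2.* The method of [4] satisfies this stability inequality with $\kappa=O(m^{3/2}\log^3m)$. Indeed, cubic spline interpolation on a uniform grid is uniformly bounded, and Chebyshev interpolation costs $O(\log m)$ per mode. The Tucker truncation is an orthogonal projection of the coefficients and costs at most $O(m^{3/2})$.

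**Lemma 2.3.** *Let $S$ be a linear $\kappa$-stable univariate conversion, $\kappa\ge1$. Then $S^{\otimes3}$ is $\kappa^3$-stable. The coefficient tensor of $S^{\otimes3}\mathbf F$ has canonical and Tucker ranks at most those of $\mathbf F$, and*
$$\|S^{\otimes3}\mathbf F-\mathbf F\|_X\le3\kappa^2\max\{\|Sa-a\|_X:\ a\text{ is a fiber of }\mathbf F\}.$$

*Proof.* The first two claims hold because $S$ acts mode by mode. Let $G_j$ be $S$ followed by sampling, acting in mode $j$. The last claim follows from
$$G_1G_2G_3-I=G_1G_2(G_3-I)+G_1(G_2-I)+(G_1-I).\qquad\square$$

Let $\mathcal A_\rho$, $\rho>1$, be the real functions on the interval that extend analytically, with modulus at most one, to its Bernstein ellipse of parameter $\rho$. We use two classical estimates of Bernstein [7, 16]:
$$|q(z)|\le e^{m|\operatorname{Im}\theta|}\|q\|_\infty\qquad(q\in\mathcal P_m,\ z=n\sin^2(\theta/2),\ \theta\in\mathbb C),\tag{2.1}$$
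$$\operatorname{dist}_\infty(f,\mathcal P_k)\le2\rho^{-k}/(\rho-1)\qquad(f\in\mathcal A_\rho).\tag{2.2}$$
In (2.1) we have $|\operatorname{Im}\theta|\le2\sqrt{\min\{|z|,|n-z|\}/n}$.

### 2.2. Polynomials on a uniform grid

Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb C^n$. Define
$$Ue_{l-1}=w(l)e_l\quad(1\le l<n),\qquad Ue_{n-1}=0,\qquad De_l=\big(l-\tfrac{n-1}2\big)e_l.$$
The matrices $U,U^*,D$ generate the irreducible $n$-dimensional representation of $SL_2(\mathbb C)$, which is unitary on $SU(2)$. It sends $\left(\begin{smallmatrix}1&z\\0&1\end{smallmatrix}\right)$ to $e^{zU}$ and $\operatorname{diag}(e^{y/2},e^{-y/2})$ to $e^{yD}$. Write $\Delta p(i)=p(i+1)-p(i)$.

**Lemma 2.4.** *Let $j,k\ge1$, $p\in\mathcal P_k$ and $0\le i\le n-1-j$. Then*
$$|\Delta^jp(i)|\le\frac{e\sqrt j\;k^j}{w(i+1)\cdots w(i+j)}\,\|p\|_X .$$

*Proof.* Let $\mathcal M_k$ be the span of all products of at most $k$ factors from $\{U,U^*,D\}$. It is invariant under conjugation by the representation. It contains $A=\operatorname{diag}(p(0),\dots,p(n-1))$, whose spectral norm is $\|p\|_X$.

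Every $B\in\mathcal M_k$ has bandwidth at most $k$. Thus $e^{\mathrm i\theta D}Be^{-\mathrm i\theta D}$ is a trigonometric polynomial of degree at most $k$, with norm $\|B\|$ for real $\theta$. The maximum principle gives $\|e^{yD}Be^{-yD}\|\le e^{ky}\|B\|$ for $y\ge0$.

For $z>0$, the matrix $\left(\begin{smallmatrix}1&z\\0&1\end{smallmatrix}\right)$ has singular values $e^{\pm y/2}$ with $2\sinh(y/2)=z$, so $y\le z$. Its singular value decomposition, with factors in $SU(2)$, therefore yields
$$\|e^{zU}Ae^{-zU}\|\le e^{kz}\|p\|_X .$$
The $(i+j,i)$ entry of the matrix on the left is
$$\frac{(-z)^j}{j!}\,w(i+1)\cdots w(i+j)\,\Delta^jp(i).$$
Take $z=j/k$ and use $j!\le e\sqrt j\,(j/e)^j$. $\square$

For $0\le\ell<n$ define
$$\lambda_\ell=\prod_{j=1}^\ell\Big(\frac{n+j}{n-j}\Big)^{1/2}=\exp\sum_{j=1}^\ell\operatorname{artanh}\frac jn .$$
The function $\operatorname{artanh}(x)/x$ increases from $1$, and $\lambda_{n-1}^2=\binom{2n-1}{n}\le4^{n-1}$. Hence
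$$\frac{\ell(\ell+1)}{2n}\le\log\lambda_\ell\le\frac{\ell(\ell+1)}{n}\log2 .\tag{2.3}$$

Let $H_\ell$ be the orthogonal (Gram) polynomial of degree $\ell$ for the counting measure on $X$, normalized by $H_\ell(-1)=1$. It is $\lambda_\ell^{-2}$ times the Hahn polynomial $Q_\ell(s;0,0,n-1)$. The standard formulas [10, §9.5] give
$$\sum_{i\in X}H_\ell(i)^2=\frac{n}{(2\ell+1)\lambda_\ell^2},\qquad LH_\ell=\ell(\ell+1)H_\ell,\tag{2.4}$$
where
$$(La)_i=w(i)^2(a_i-a_{i-1})+w(i+1)^2(a_i-a_{i+1}).$$
Moreover, $H_\ell(n-1-s)=(-1)^\ell H_\ell(s)$. The zeros lie in $(0,n-1)$ and are separated by grid points [15, §3.41], so the $j$th smallest exceeds $j-1$.

The next lemma reflects the classical link with Clebsch–Gordan coefficients [11].

**Lemma 2.5.** *We have $|H_\ell|\le1$ on $[-1,n]$, and $\|H_\ell\|_X\le1/\lambda_\ell$.*

*Proof.* For $-1<s<n$, average the Legendre polynomial $P_\ell(1-2t)$ against the beta distribution with parameters $(s+1,n-s)$. Its moments are $(s+1)_j/(n+1)_j$. So the average is a polynomial of degree $\ell$ in $s$, bounded by one, with value $1$ at $s=-1$. For $s\in X$ the densities are $n$ times the Bernstein basis polynomials. Since the Bernstein operator does not raise degrees, the average is orthogonal to $\mathcal P_{\ell-1}$ on $X$. It therefore equals $H_\ell$.

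Under conjugation by $SU(2)$, the $n\times n$ matrices split into irreducible modules of dimensions $1,3,\dots,2n-1$. On diagonal matrices the Casimir operator is $A\mapsto[U^*,[U,A]]$, which is $L$. By (2.4), $\operatorname{diag}(H_\ell)$ lies in the module of dimension $2\ell+1$. Normalize it and complete it to a Frobenius-orthonormal basis $(B_r)$ of that module. Schur's lemma gives $\sum_rB_r^*B_r=\frac{2\ell+1}nI$. Hence $\|H_\ell\|_X^2\le\frac{2\ell+1}n\sum_iH_\ell(i)^2=\lambda_\ell^{-2}$. $\square$

Put $\Lambda_k=\max\{\|p\|_\infty:p\in\mathcal P_k,\ \|p\|_X\le1\}$. We need the following explicit versions of estimates from [6, 13].

**Lemma 2.6.** *For $k<n$ we have $\Lambda_k\le(k+1)\lambda_k$. If $1\le k\le n/4$ and $K=k^2/(n-k)$, then*
$$\Lambda_k\le C(1+K)^{3/2}e^{K/2},$$
*and every $p\in\mathcal P_k$ satisfies $|p(s)|\le C\|p\|_X$ for $16k^2/n\le s\le n-1-16k^2/n$.*

*Proof.* For the first claim, expand $p$ in the $H_\ell$ and use the Cauchy–Schwarz inequality, (2.4) and Lemma 2.5.

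Now let $\|p\|_X\le1$. By symmetry assume $-1\le s\le(n-1)/2$, and put $i=\max\{0,\lfloor s\rfloor\}$. Since $|\binom{s-i}j|\le1$, Newton's formula gives
$$|p(s)|\le1+\sum_{j=1}^k|\Delta^jp(i)|.$$
The function $\log w$ is concave and symmetric, so
$$w(i+1)^2\cdots w(i+j)^2\ge w(1)^2\cdots w(j)^2\ge j!\,(n-k)^j.$$
By Lemma 2.4 the sum is at most
$$e\sum_{j\ge1}\sqrt{jK^j/j!}\le C\Big(\sum_{j\ge1}j^3K^j/j!\Big)^{1/2}\le C(1+K)^{3/2}e^{K/2}.$$
If $s\ge16k^2/n$, then $w(i+1),\dots,w(i+k)\ge2k$, and the sum is at most $e\sum_j\sqrt j\,2^{-j}$. $\square$

In particular, $\Lambda_k$ stays bounded when $k<n$ and $k^2/n$ is bounded.

### 2.3. Approximation tools

**Lemma 2.7.** *Let $k\le m$ and $v=(m+1+k)/(m+1-k)$.*

*(a) There is a linear operator $V_{k,m}$ into $\mathcal P_m$, of norm at most $v$, that reproduces $\mathcal P_k$ and uses only values at $m+2$ Chebyshev points.*

*(b) Every linear map of norm at most $\kappa$ from a subspace of $(\mathbb R^n,\|\cdot\|_X)$ into $(\mathcal P_k,\|\cdot\|_\infty)$ extends to a linear $v\kappa$-stable conversion of degree $m$.*

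*Proof.* Let $F_r$ be the Fejér kernel of degree $r-1$. In the variable $\theta$ of (2.1), take the discrete convolution on $2m+2$ equispaced points with the de la Vallée Poussin kernel
$$\frac{(m+1)F_{m+1}-kF_k}{m+1-k}.$$
The quadrature is exact up to degree $2m+1$, and $F_r\ge0$. This proves (a). For (b), extend the evaluation of the output at each Chebyshev point by the Hahn–Banach theorem, and apply $V_{k,m}$. $\square$

**Lemma 2.8.** *Let $q\in C^J[0,n]$ and $1\le J\le\omega$. Suppose that for each $s$ there is $\beta(s)\in[0,b]$ with $\beta(s)w(s)\le\omega$ and $|q^{(j)}(s)|\le A\beta(s)^j$ for $0\le j\le J$. Then*
$$\operatorname{dist}_\infty(q,\mathcal P_m)\le CA\sqrt J\,\Big(\frac\omega{m+1}\Big)^J\exp\Big(\frac{bnJ^2}{2\omega^2}\Big).$$

*Proof.* Put $s(\theta)=n\sin^2(\theta/2)$ and $r=J/\omega\le1$. For real $\theta$ and complex $|\zeta|=r$,
$$|s(\theta+\zeta)-s(\theta)|\le w(s(\theta))\,r+nr^2/2.$$
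To compute $(q\circ s)^{(J)}(\theta)$ we may replace $q$ by its Taylor polynomial of degree $J$ at $s(\theta)$. At distance $t$ from its center, that polynomial has modulus at most $Ae^{\beta t}$. Cauchy's estimate gives
$$|(q\circ s)^{(J)}(\theta)|\le J!\,r^{-J}Ae^{\omega r+bnr^2/2}\le eA\sqrt J\,\omega^Je^{bnr^2/2}.$$
Now apply the Jackson–Favard theorem [7, Ch. 7]: a $2\pi$-periodic function $G$ is within $\frac\pi2(m+1)^{-J}\|G^{(J)}\|_\infty$ of a trigonometric polynomial of degree $m$. $\square$

We will combine conversions as follows. Let $T$ and $S_0$ be linear, let $T$ have degree at most $k$, and suppose that $\|S_0p-p\|_X\le\delta\|p\|_X$ on $\mathcal P_k$. Put $Sa=Ta+S_0(a-Ta)$. Then $\|S\|\le\|T\|+\|S_0\|(1+\|T\|)$, and
$$\|Sa-a\|_X\le(1+\|S_0\|)\,d_k(a)+2\delta\|a-Ta\|_X.\tag{2.5}$$
To see this, let $b=a-Ta$, so that $Sa-a=S_0b-b$ on $X$. The best approximation $p\in\mathcal P_k$ to $b$ satisfies $\|b-p\|_X=d_k(a)$ and $\|p\|_X\le2\|b\|_X$, which gives (2.5).

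## 3. Construction of stable conversions and error bounds

In Sections 3.1 and 3.2 we fix $0<\varepsilon\le1$, and constants may depend on $\varepsilon$.

### 3.1. General input

We replace the cubic spline of [4] by a windowed sinc interpolant of the type used in [9]. Write $\operatorname{sinc}x=\sin(x)/x$. The constant $\eta=\eta(\varepsilon)\in(0,1/4]$ and the small absolute constant $c_1$ are chosen in the proof below.

**Algorithm 3.1** (windowed sinc conversion). *Input:* $a\in\mathbb R^n$, $k<n$ and $m\ge(\pi/2+\varepsilon)k$.

1. Set $J=\lfloor c_1\eta^2k^2/n\rfloor$ and $\varphi(s)=\operatorname{sinc}(\pi s)\operatorname{sinc}(\eta s)\operatorname{sinc}^J(\eta s/J)$.
2. Form the interpolant $Qa(s)=\sum_{i\in X}a_i\varphi(s-i)$.
3. Return $S_0a=V_{m',m}Qa$, where $m'=\lfloor(\pi/2+\varepsilon/2)k\rfloor$.

The analysis passes from $j$th differences to $j$th derivatives at a cost of about $(\pi/2)^j$. This factor is familiar from Subbotin's extremal interpolation problem [14].

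**Lemma 3.1.** *If $k^2/n$ is sufficiently large, then $\|S_0\|\le C$ and*
$$\|S_0p-p\|_X\le Ce^{-ck^2/n}\|p\|_X\qquad(p\in\mathcal P_k).$$

*Proof.* We have $|\varphi(s)|\le\min\{1,(\pi\eta s^2)^{-1}\}$ and $\|V_{m',m}\|\le C$, so $\|S_0\|\le C$. Since $Q$ interpolates, it suffices to show that $\operatorname{dist}_\infty(Qp,\mathcal P_{m'})\le Ce^{-cJ}$ when $\|p\|_X\le1$. We may assume $J\ge3$.

*Step 1: factorization of the kernel.* The Fourier transform $\hat\varphi$ is the indicator of $[-\pi,\pi]$ convolved with $J+1$ uniform probability densities, one on $[-\eta,\eta]$ and $J$ on $[-\eta/J,\eta/J]$. It vanishes for $|\xi|\ge\pi+2\eta$, and $|\hat\varphi^{(j)}|\le(J/\eta)^j$ for $0\le j\le J$.

Let $B_J$ be the centered cardinal B-spline of order $J$. Then $\varphi=\psi*B_J$, where $\hat\psi(\xi)=\hat\varphi(\xi)\operatorname{sinc}^{-J}(\xi/2)$. Fourier inversion gives
$$|\psi|\le2\mu^J,\qquad\mu=\frac{\pi/2+\eta}{\cos\eta}.$$
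Let $C_0$ bound $|1/\operatorname{sinc}(\xi/2)|$ on the complex disc $|\xi|\le5$. By Cauchy's estimate and Leibniz' rule, $|\hat\psi^{(J)}|\le(2C_0J/\eta)^J$. Integration by parts gives
$$|\psi(s)|\le2\Big(\frac{2C_0J}{\eta|s|}\Big)^J.$$
With $R=2eC_0J/\eta$ we obtain $\int_{|s|>R}|\psi|\le Ce^{-J}$.

Let $a$ be the samples of $p$, extended by zero to $\mathbb Z$. Put
$$u=\sum_ia_iB_J(\cdot-i),\qquad q=(\psi\,1_{[-R,R]})*u.$$
Since $|u|\le1$ and $Qp=\psi*u$, we have $\|Qp-q\|_\infty\le Ce^{-J}$.

*Step 2: derivatives of $q$.* For $j\le J-2$,
$$u^{(j)}(s)=\sum_i\Delta^ja_i\,B_{J-j}(s-i-j/2).$$
Thus $|q^{(j)}(s)|\le4R\mu^J\max|\Delta^ja_i|$, where the maximum runs over the stencils $\{i,\dots,i+j\}$ within distance $R+J/2$ of $s$. Choose $c_1\le2/3$ so small that $R+J/2\le\eta k^2/(4n)$.

If $w(s)\ge k/2$, then $\min\{s,n-s\}\ge k^2/(4n)$. These stencils then lie in $X$, and $w\ge(1-\eta)w(s)$ on them, so Lemma 2.4 applies. If $w(s)<k/2$, we use $|\Delta^ja_i|\le2^j$. In both cases
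$$|q^{(j)}(s)|\le CJ^{3/2}\mu^J\beta(s)^j,\qquad\beta(s)=\frac{\min\{2,k/w(s)\}}{1-\eta}.$$

*Step 3: polynomial approximation.* Apply Lemma 2.8 with order $J-2$, $\omega=k/(1-\eta)$ and $b=3$. Since $3nJ/(2k^2)\le\eta$,
$$\operatorname{dist}_\infty(q,\mathcal P_{m'})\le CJ^2\left(\frac{\mu e^\eta}{(1-\eta)(\pi/2+\varepsilon/2)}\right)^J.$$
As $\eta\to0$ we have $\mu\to\pi/2$. We fix $\eta$ so that the fraction is less than one. $\square$

**Theorem 3.2.** *Let $1\le k<n$, $m\ge(\pi/2+\varepsilon)k$ and $k_0=\min\{k,\lfloor\sqrt n\rfloor\}$. There is a linear $C$-stable conversion $S$ of degree $m$ such that*
$$\|Sa-a\|_X\le C\,d_k(a)+Ce^{-ck^2/n}\,d_{k_0}(a)\qquad\text{for all }a\in\mathbb R^n.$$
*The constants depend only on $\varepsilon$.*

*Proof.* Take $K_0\ge4$ such that Lemma 3.1 holds for $k^2\ge K_0n$. If $k^2<K_0n$, then $\Lambda_k\le C$. Lemma 2.7(b) extends the identity on $\mathcal P_k$ to a $C$-stable conversion, whose error is at most $Cd_k(a)$.

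Otherwise, extend the identity on $\mathcal P_{k_0}$ in the same way to a $C$-stable conversion $T$ of degree $2k_0\le k$. Then $\|a-Ta\|_X\le Cd_{k_0}(a)$, and the claim follows from (2.5) and Lemma 3.1. $\square$

### 3.2. Why the factor π/2 cannot be lowered

**Theorem 3.3.** *There are $c,K_1>0$, depending only on $\varepsilon$, with the following property. If $k<n$ and $k^2\ge K_1n$, then some $p\in\mathcal P_k$ with $\|p\|_X\le1$ satisfies*
$$\|q-p\|_X\ge1-e^{-ck^2/n}\,(1+\|q\|_\infty)$$
*for every polynomial $q$ of degree at most $(\pi/2-\varepsilon)k$.*

*Proof.* Choose $\eta\in(0,1/4]$ with $\pi-2\varepsilon\le(1-\eta)(1-2\eta)(\pi-\varepsilon)$. Let $s_0\le n/2$ solve $w(s_0)=(1-2\eta)k/2$. Then $s_0\ge k^2/(16n)$. Put $i_0=\lfloor s_0\rfloor$ and $J=\lfloor\eta s_0/4\rfloor$. Define $a_i=(-1)^i$ for $|i-i_0|\le J$, and $a_i=0$ otherwise.

We first show that $a$ is close to $\mathcal P_k$. The computation of $L^Ja$ involves only values $w(l)$ with $|l-s_0|\le4J\le\eta s_0$. For these, $2w(l)\le2(1+\eta)w(s_0)\le(1-\eta)k$. Thus $L^Ja$ has at most $4J+1$ nonzero entries, each of modulus at most $((1-\eta)k)^{2J}$. Let $p_0$ be the orthogonal projection of $a$ onto $\mathcal P_k$. By (2.4),
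$$\|a-p_0\|_2\le k^{-2J}\|L^Ja\|_2\le\sqrt{4J+1}\,(1-\eta)^{2J}=:\delta.$$
So $p=p_0/(1+\delta)$ satisfies $\|p\|_X\le1$ and $\|p-a\|_X\le2\delta$.

Next we show that $q$ cannot follow the oscillation of $a$. On the disc $|z-s_0|\le\eta s_0$, the variable $\theta$ of (2.1) satisfies
$$|\theta'(z)|=|z(n-z)|^{-1/2}\le\frac1{(1-\eta)w(s_0)}.$$
Hence $|q(z)|\le e^{(\pi-\varepsilon)|\operatorname{Im}z|}\|q\|_\infty$ there. Put $\gamma(z)=\exp(-\varepsilon(z-i_0)^2/(2J))$. By the residue theorem,
$$\sum_{|i-i_0|\le J}(-1)^i\gamma(i)q(i)=\frac1{2\mathrm i}\oint\frac{\gamma(z)q(z)}{\sin\pi z}\,dz.$$
Here $z=i_0+x+\mathrm iy$ runs over the boundary of the rectangle $|x|\le J+1/2$, $|y|\le J$, which lies in the disc. On this contour $|\sin\pi z|\ge ce^{\pi|y|}$, so the integrand has modulus at most
$$C\|q\|_\infty\exp\Big(-\varepsilon|y|+\frac{\varepsilon(y^2-x^2)}{2J}\Big)\le Ce^{-\varepsilon J/2}\|q\|_\infty .$$
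The same sum with $a$ in place of $q$ equals $\sum\gamma(i)\ge1$, and the weights $\gamma(i)$ are positive. Therefore
$$\|q-p\|_X\ge\|q-a\|_X-2\delta\ge1-CJe^{-\varepsilon J/2}\|q\|_\infty-2\delta.$$
Since $J\ge ck^2/n$, the claim follows for large $K_1$. $\square$

For a tensor $\mathbf F$, let $d_k(\mathbf F)$ be its distance on the grid from $\mathcal P_k^{\otimes3}$. This is the least error of any ChebTuck function of degree $k$, whatever its rank or the size of its coefficients.

**Corollary 3.4.** *Let $1\le k<n$ and $m\ge(\pi/2+\varepsilon)k$. There is a linear $C$-stable trivariate conversion of degree $m$ that does not increase ranks and has error at most*
$$C\,d_k(\mathbf F)+Ce^{-ck^2/n}\|\mathbf F\|_X.$$
*If instead $m\le(\pi/2-\varepsilon)k$ and $k^2\ge K_1n$, there is a rank-one tensor with $\|\mathbf F\|_X\le1$ and $d_k(\mathbf F)=0$ on which every $\kappa$-stable conversion of degree $m$ has error at least $1-(1+\kappa)e^{-ck^2/n}$.*

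*Proof.* For the first part, combine Theorem 3.2 with Lemma 2.3. For the second, take $\mathbf F=p\otimes1\otimes1$ with $p$ from Theorem 3.3, and restrict the output to a grid line. $\square$

*Remark 3.5.* For $k=n-1$ we have $d_k(\mathbf F)=0$ for every tensor. Degree $(\pi/2+\varepsilon)n$ thus gives relative error $Ce^{-cn}$, even for the singular Newton kernel. Asymptotically, the degrees $m\gg n$ seen in [4, Table 1] are therefore not forced by the format.

### 3.3. Analytic input

When $m$ is much larger than $k$, we can obtain the exact exponent. The idea is to remove the large values of $p$ near the endpoints by subtracting a multiple of a Gram polynomial, which is very small on the grid.

**Proposition 3.6.** *There are absolute constants $C_*,C$ with the following property. Let $0<\eta<1/4$, $m<n$, $\sqrt n\le k\le n/2$ and $C_*k\log(n/k)\le\eta m$. Put $\ell=\lfloor(1-2\eta)m\rfloor$. Then there is a linear $(C/\eta)$-stable conversion $S_0$ of degree $m$ with*
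$$\|S_0p-p\|_X\le\|p\|_X/\lambda_\ell\qquad(p\in\mathcal P_k).$$

*Proof.* All constants in this proof are absolute and independent of $C_*$. Put $J=\lceil64k^2/n\rceil$. For large $C_*$, the hypotheses give $J\le k\le n/10$ and $\ell<n-2J$. Let $\|p\|_X\le1$.

*Step 1: a polynomial that is small on the grid.* Let $W$ be the Gram polynomial of degree $\ell$ for the inner grid $X'=\{J,\dots,n-1-J\}$, normalized by $W(J-1)=1$. The quantity $\lambda_\ell$ increases when the grid gets smaller, so Lemma 2.5 gives
$$|W|\le1/\lambda_\ell\ \text{ on }X',\qquad|W|\le1\ \text{ on }[J-1,n-J].$$
The zeros of $W$ satisfy $z_j>J-1+j$, and $W(z)=\prod_j(z_j-z)/(z_j-J+1)$. Hence $|W(z)|\ge1$ for $|z|\le J-1$, while
$$|W(s)|\le\prod_{j=1}^\ell\Big(1+\frac Jj\Big)=\binom{\ell+J}J\le\Big(\frac{en}J\Big)^J\qquad(-1\le s\le J-1).$$
The mirror images of these bounds hold at the other end. Define
$$\Omega(s)=\prod_{i=0}^{J-1}\frac{(s-i)(n-1-s-i)}{Jn},\qquad\Gamma=\Big(\frac{en}J\Big)^{2J}.$$
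Then $\Omega$ vanishes on $X\setminus X'$, and $\|\Omega\|_\infty,\|\Omega W\|_\infty\le\Gamma$. On the circles of radius $J-3/2$ about $0$ and $n-1$,
$$|\Omega W|\ge\frac{(J-2)!}{4(2J)^J}\ge e^{-CJ}.$$

*Step 2: division.* Let $u(z)=\sum_{i\in X}p(i)\operatorname{sinc}^2(\pi(z-i))$. This function agrees with $p$ on $X$, is bounded by one on $\mathbb R$, and has exponential type at most $2\pi$. So $|u|\le e^{CJ}$ on the two circles. The same bound holds for $p$, by (2.1) and Lemma 2.6. Consequently
$$\Psi=\frac{p-u}{\Omega W}$$
is analytic in both discs, and $|\Psi|\le e^{CJ}$ there by the maximum principle.

*Step 3: localization.* Let $\nu=\lceil C_1J\log(n/J)\rceil$, with $C_1$ chosen below. Convolve the indicator of the $3J/8$-neighborhood of $\{0,n-1\}$ with $\nu+1$ uniform probability densities of half-width $J/(8\nu+8)$. This gives $\chi\in C^\nu$ with $0\le\chi\le1$ and $|\chi^{(j)}|\le(16\nu/J)^j$ for $j\le\nu$. It equals one within distance $J/4$ of $\{0,n-1\}$ and vanishes beyond distance $J/2$.

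Put $G=\chi\Psi$, extended by zero. Cauchy's estimate with radius $J/4$ and Leibniz' rule give
$$|G^{(j)}|\le e^{CJ}(20\nu/J)^j\qquad(j\le\nu).$$
On the support of $G$ in $[0,n]$ we have $w\le\sqrt{nJ}$. Apply Lemma 2.8 with order $\nu$, $b=20\nu/J$ and $\omega=20\nu\sqrt{n/J}$, taking $\beta=b$ on the support and $\beta=0$ elsewhere. Put $m_1=\lceil e^2\omega\rceil$ and $\tilde G=V_{m_1,2m_1}G$. Then
$$\|\tilde G-G\|_\infty\le C\sqrt\nu\,e^{CJ-2\nu+\nu/40}\le1/\Gamma,$$
provided that $C_1$ is large enough. Note that $m_1\le Ck\log(n/k)$.

*Step 4: the conversion.* The polynomial
$$Mp=p-\Omega W\tilde G=(1-\chi)p+\chi u-\Omega W(\tilde G-G)$$
depends linearly on $p$. Its degree is at most $\max\{k,\ell+2J+2m_1\}\le(1-\eta)m$ for large $C_*$. By Lemma 2.6, $|p|\le C$ on the part of $[0,n]$ where $\chi\ne1$. Hence $\|Mp\|_\infty\le C$.

On $X\setminus X'$ we have $Mp=p$. On $X'$ we have $G=0$, so $|\Omega\tilde G|\le1$ and $|Mp-p|\le|W|\le1/\lambda_\ell$. Finally, extend $M$ to $\mathbb R^n$ by Lemma 2.7(b). $\square$

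**Theorem 3.7.** *Fix $\rho>1$. Let $n,m,\kappa\to\infty$ with $m=o(n)$. Then*
$$\log\frac1{E(\mathcal A_\rho;m,\kappa)}=(1+o(1))\Big(\min\{m,\sqrt{2n\log\kappa}\}\log\rho+\frac{m^2}{2n}\Big).$$
*This rate is attained by linear conversions.*

*Proof.* Write $k_*=\min\{m,\sqrt{2n\log\kappa}\}$ and $\Phi=k_*\log\rho+m^2/(2n)$.

*Lower bound for the error.* Let $S$ be $\kappa$-stable, and put $k=\lceil\sqrt{2n\log(2\kappa)}\rceil$. If $k\le m$, take $f=\rho^{-k}H_k$. By (2.1), (2.3) and Lemma 2.5,
$$f\in\mathcal A_\rho,\qquad|f(n)|=\rho^{-k},\qquad\|Sf\|_\infty\le\kappa\rho^{-k}/\lambda_k\le\rho^{-k}/2.$$
If $k>m$, let $f$ be $\rho^{-m-1}$ times the Chebyshev polynomial of degree $m+1$. It belongs to $\mathcal A_\rho$ and has distance $\rho^{-m-1}$ from $\mathcal P_m$.

In both cases $Sf-f\in\mathcal P_{m+1}$. Lemma 2.6 therefore gives
$$\|Sf-f\|_X\ge\frac{\rho^{-\min\{k,m+1\}}}{2\Lambda_{m+1}}\ge e^{-(1+o(1))\Phi}.$$

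*Upper bound for the error.* Fix a small $\eta>0$ and put $k_0=\lfloor(1-\eta)k_*\rfloor$. By Lemma 2.7(b), the identity on $\mathcal P_{k_0}$ extends to a conversion $T$ of degree $\lfloor k_*\rfloor$ with $\|T\|\le C\Lambda_{k_0}/\eta$. For large $n$, the number $k_0^2/(n-k_0)$ is at most $2(1-\eta)\log\kappa$, and it is also $o(k_*)$. By Lemma 2.6, $\|T\|=o(\kappa)$ and $\log(1+\|T\|)=o(k_*)$. Thus (2.2) gives
$$\|f-Tf\|_X\le\rho^{-(1-2\eta)k_*}\qquad(f\in\mathcal A_\rho).$$
If $m^2/n\le\eta k_*$, this is already at most $e^{-(1-O(\eta))\Phi}$.

Otherwise $\Phi=O(m^2/n)=o(m)$. Hence $k_*<m$, and so $k_*\ge\sqrt n$. Put $k=\lceil\Phi/\log\rho\rceil\ge k_*$. Since $k=O(m^2/n)$ and $m=o(n)$, we have $k\log(n/k)=o(m)$, and Proposition 3.6 applies. For large $n$ the conversion $S$ in (2.5) is $\kappa$-stable, and
$$\|Sf-f\|_X\le\frac C\eta\rho^{-k}+\frac2{\lambda_\ell}\rho^{-(1-2\eta)k_*}\le e^{-(1-O(\eta))\Phi}.$$
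Letting $\eta\to0$ completes the proof. $\square$

*Remark 3.8.* The optimal error has three regimes. It decreases geometrically until $m\approx\sqrt{2n\log\kappa}$. Its exponent then stays constant to leading order while $m=o(n^{3/4}\log^{1/4}\kappa)$. Well beyond that scale, the term $m^2/(2n)$ dominates, and the rate depends on neither $\rho$ nor $\kappa$.

## 4. Application to multi-particle potentials

We return to the cube $[-1,1]^3$. In the RS format [3], the long-range part of the Newton kernel has the form
$$g(\mathbf x)=\omega_0+\sum_{r=1}^R\omega_re^{-\tau_r^2\|\mathbf x\|^2},\qquad\omega_0\ge0,\quad\omega_r,\tau_r>0\quad(1\le r\le R).$$
We fix such a kernel with $R\ge1$, independently of $n$. Constants in this section may depend on it. Let $\mathcal F_g$ consist of the tensors of grid values of the potentials
$$f(\mathbf x)=\sum_{j=1}^Nz_j\,g(\mathbf x-\mathbf y_j),\tag{4.1}$$
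where $N$ is arbitrary, the $\mathbf y_j$ are grid points, and $\sum_j|z_j|\le1$.

### 4.1. Polynomials as long-range potentials

**Lemma 4.1.** *Let $n$ be large and $\sqrt n\le k\le n^{2/3}$. Let $H\in\mathcal P_k$ satisfy $|H|\le1$ on $[-1,1]$. Then there is a sum (4.1), with centers at grid points, such that*
$$\sum_j|z_j|\le e^{Ck\log^2n},\qquad|f(\mathbf x)-H(x_1)|\le3n^{-k}\ \text{ on }[-1,1]^3.$$

*Proof.* Put $g_0=g-\omega_0$. On polynomials in $x_1$, convolution with $g_0$ over $\mathbb R^3$ acts as $\phi(\partial_1)$, where $\phi(z)=\int g_0(\mathbf x)e^{-zx_1}d\mathbf x$ is entire and $\phi(0)>0$. Write $1/\phi(z)=\sum_jb_jz^j$ near zero, so that $|b_j|\le C^{j+1}$. Then $P=\sum_{j\le k}b_jH^{(j)}$ satisfies $g_0*P=H$. The monomial coefficients of $H$ have absolute sum at most $C^k$. Therefore
$$|P(y)|\le(Ck)^k(1+|y|)^k\le n^k(1+|y|)^k.$$

Put $Y=B\sqrt{k\log n}$ with a large constant $B$. Let $\sigma$ be the measure $P(y_1)\,d\mathbf y$ on $[-Y,Y]^3$, plus a point mass at $(Y,Y,Y)$ that makes the total mass zero. Its total variation is at most $n^{2k}$, and $g*\sigma=g_0*\sigma$.

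For $\mathbf x\in[-1,1]^3$ we have $g_0(\mathbf x-\mathbf y)\le Ce^{-c\|\mathbf y\|^2}$. For $\|\mathbf y\|\ge Y$ we have $|P(y_1)|\le e^{2\|\mathbf y\|^2/B^2}$. So for large $B$, the omitted tail and the point mass each contribute at most $n^{-k}$. Hence $|g*\sigma-H|\le2n^{-k}$ on $[-1,1]^3$.

It remains to move the charges to grid points. Interpolate $y\mapsto e^{-\tau_r^2(x-y)^2}$ at $d+1$ distinct grid points, the same for all $r$. Its $j$th derivative is bounded by $(\sqrt2\tau_r)^j\sqrt{j!}$. The interpolation error on $[-Y,Y]$ is thus at most
$$\frac{(C(Y+1))^{d+1}}{\sqrt{(d+1)!}}\le e^{-d}\le n^{-4k}$$
if $d=\lceil B'Y^2\rceil$ with a large constant $B'$. Note that $d=O(k\log n)<n$.

Each Gaussian is a product of three such factors, and constants are reproduced. Replacing $\mathbf y\mapsto g(\mathbf x-\mathbf y)$ by its tensor-product interpolant therefore changes $g*\sigma$ by at most $Cn^{-2k}\le n^{-k}$. The result has the form (4.1). The nodes are $2/n$-separated, so the univariate Lebesgue function on $[-Y,Y]$ is at most $(d+1)(n(Y+1)/2)^d\le n^{2d}$. Hence $\sum_j|z_j|\le n^{2k+6d}$. $\square$

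### 4.2. The optimal conversion error

**Theorem 4.2.** *Fix $g$ and $A>0$. Let $n\to\infty$, with $\kappa\to\infty$, $\kappa\le n^A$ and $n^{3/4}\log^2n\le m\le n-1$. Then, for trivariate conversions,*
$$\log\frac1{E(\mathcal F_g;m,\kappa)}=(1+o(1))\log\lambda_m=(1+o(1))\sum_{j=1}^m\operatorname{artanh}\frac jn .$$
*This rate is attained by linear conversions of the form $S_0^{\otimes3}$, which do not increase canonical or Tucker ranks.*

*Proof. Lower bound for the error.* Let $k=\lceil\sqrt{2n\log(4\kappa)}\rceil$. Apply Lemma 4.1 to $H_k$, written in the variable $x$. We obtain a potential $f$ whose total absolute charge $Z$ satisfies
$$\log Z\le C\sqrt n\log^{5/2}n=o(m^2/n).$$
By Lemma 2.5 and (2.3), $\|f\|_X\le1/(4\kappa)+3n^{-k}\le1/(2\kappa)$. Let $S$ be $\kappa$-stable. The samples of $f/Z$ belong to $\mathcal F_g$, and $q=Z\,S(f/Z)$ satisfies $\|q\|_\infty\le1/2$.

Restrict $f$ and $q$ to a grid line in the $x_1$-direction, and call the restrictions $\bar f$ and $\bar q$. Then $|\bar f(1)|\ge1-3n^{-k}$. By (2.2) with $\rho=e^3$, some $p\in\mathcal P_m$ satisfies $\|\bar f-p\|_\infty\le CZe^{-3m}\le e^{-2m}$. Thus $\|\bar q-p\|_\infty\ge1/3$ for large $n$. By Lemma 2.6 and $\lambda_m\le2^m$,
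$$\|q-f\|_X\ge\frac1{3(m+1)\lambda_m}-e^{-2m}\ge\frac1{4(m+1)\lambda_m}.$$
Dividing by $Z$ shows that the error of $S$ on $f/Z$ is at least $\lambda_m^{-1-o(1)}$.

*Upper bound for the error.* Fix a small $\eta>0$ and put $k=\lceil\alpha m^2/n\rceil$. For large $n$ we have $k\ge\sqrt n$ and
$$k\log(n/k)\le\sqrt{kn}\le\sqrt{2\alpha}\,m.$$
So Proposition 3.6 applies if $\alpha=\alpha(\eta)$ is small enough. The conversion $S_0^{\otimes3}$ is $(C/\eta)^3$-stable, hence $\kappa$-stable for large $n$.

Every fiber $a$ of a tensor in $\mathcal F_g$ samples an entire function, and these functions are uniformly bounded on each fixed Bernstein ellipse. Taking $\rho=e^{2/\alpha}$ in (2.2) and using (2.3), we get
$$d_k(a)\le C_\eta e^{-2m^2/n}\le C_\eta/\lambda_m.$$
By (2.5) with $T=0$ and Lemma 2.3, the error is at most $C_\eta/\lambda_\ell$, where $\ell=\lfloor(1-2\eta)m\rfloor$.

Finally, convexity gives $\operatorname{artanh}\frac jn\le\frac{m+1}n\operatorname{artanh}\frac j{m+1}$ for $j\le m$. Hence
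$$\log\frac{\lambda_m}{\lambda_\ell}\le\frac{(m+1)^2}n\int_{1-3\eta}^1\operatorname{artanh}t\,dt.$$
By (2.3), this is an arbitrarily small fraction of $\log\lambda_m$ when $\eta$ is small. $\square$

*Remark 4.3.* The optimal error is $e^{-(1+o(1))m^2/(2n)}$ for $m=o(n)$ in the stated range, and $2^{-(1+o(1))n}$ for $m=n-1$. These rates do not depend on the kernel. They are caused by the stability requirement, since the same potentials have polynomial approximations with error $O(\rho^{-m})$ for every $\rho>1$.

*Remark 4.4.* The lower bound uses the stability inequality for only one input. By Remark 2.2 it therefore applies to the complete algorithms of [4], including rank truncation. For a linear conversion it is already attained by a single unit charge at some grid point, because $\mathcal F_g$ is the absolutely convex hull of such inputs.

## 5. Conclusions

We have found sharp limits for the first stage of the ChebTuck method with grid input. For a fixed long-range kernel, in the parameter range of Theorem 4.2, the algebraic bound of [4] can be replaced by $\lambda_m^{-1+o(1)}$ without increasing ranks. No conversion with a polynomially bounded stability constant has a better exponent. For general input and $\sqrt n\ll k<n$, stably matching the best fit of degree $k$ costs asymptotically the factor $\pi/2$ in the degree.

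The results are asymptotic. We have neither optimized the constants nor tested the conversions numerically, and the extension step in Lemma 2.7(b) does not come with a fast algorithm. It remains open to find the exact error exponent on $\mathcal P_k$ for a fixed ratio $m/k>\pi/2$, and to treat kernels whose range-separation radius shrinks with $n$.
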